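\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathsf T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Coup}{\mathrm{Coup}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reward Transfer from Inverse Reinforcement Learning:\\ The Price of Modularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning is usually deployed in two stages: a reward is estimated once from demonstrations and then optimized in each new environment. We determine how much this modular design loses against coupled procedures, which may use the target environment when they process the demonstrations. For every convex reward class of dimension $p$, we construct one reward estimate whose regret in every soft-control target is within a factor $O(p)$ of that target's minimax regret. No estimator improves on this factor, even for bounded tabular rewards with a known anchor. For unregularized targets and symmetric classes, the optimal factor is $\Theta(p^{1/3})$ once the sample size passes a polynomial threshold. In both settings there are problems where coupled regret tends to zero while every modular procedure has constant regret. The lower bounds cover Bayesian methods, and the one for soft control also covers pessimistic planning over a target-independent set of rewards.
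\end{abstract}

\section{Introduction}

A robot may be taught a task in one laboratory and then sent to many sites with different layouts and operating rules. Inverse reinforcement learning (IRL) offers a way to process the demonstrations only once. It summarizes them in a reward function, which a planner at each site then optimizes. The view that the reward is the portable description of a task has motivated IRL from its beginning \citep{ng2000,fu2018}.

\citet{hao2026} question this separation. They compare a modular estimator with a coupled one that solves the source and target Bellman equations together, and show that coupling removes a first-order error term. Their comparison concerns two particular estimators, and their finite-sample bounds for the two decay at the same rate. This leaves the underlying question open. Is modular transfer inherently worse, or would a better IRL stage close the gap?

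We answer this by comparing the best modular procedure with the best coupled one, target by target. A reward that must serve all targets faces two demands. Some targets average the reward over many poorly observed states, and need an estimate with little bias. Others let the planner search for large values, and need an estimate that stays small. We find the exact order of the loss that this conflict causes.

\textbf{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item For every convex class of dimension $p$, we give one reward estimate that is within a factor $O(p)$ of minimax in all targets at once. This holds at every sample size and target temperature, with no identification condition and no coverage of the target (Theorem~\ref{thm:softup}).
\item We prove a matching $\Omega(p)$ lower bound for all reward estimators. We also give problems that a coupled procedure solves with a number of demonstrations independent of $p$, while every modular or pessimistic procedure needs $\Omega(p)$ (Theorem~\ref{thm:softlow}, Corollary~\ref{cor:soft}).
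\item For unregularized targets and symmetric classes, we compare modular transfer from $n$ demonstrations with coupled transfer from $m$. The optimal worst-case regret ratio has order $(pm/n)^{1/3}$, and a shift in dynamics alone forces it (Theorems~\ref{thm:hardup} and~\ref{thm:hardlow}).
\end{itemize}

\section{Problem Setup: Modular and Coupled Reward Transfer}
\label{sec:setup}

\paragraph{Environments.} The source and the target share finite state and action spaces $\mathcal S,\mathcal A$ and an unknown reward $r$. The reward lies in a known compact convex set $\R\subset\mathbb R^{\mathcal S\times\mathcal A}$ of affine dimension at most $p$, where $p\ge1$. An anchor normalization is a linear constraint and can be built into $\R$, but we do not require one. We take both transition kernels as known, so that demonstrations are the only source of error.

\paragraph{Soft control.} A target $\T$ consists of a kernel $P_2$, an initial distribution, a discount $\gamma_2\in(0,1)$, a temperature $\tau_2\ge0$ and a full-support reference policy $\pi_{2,\rm ref}$. For a stationary policy $\pi$, put
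\[
J_r(\pi)=\E_{P_2,\pi}\sum_{t\ge0}\gamma_2^t\Bigl\{r(s_t,a_t)-\tau_2\log\frac{\pi(a_t\mid s_t)}{\pi_{2,\rm ref}(a_t\mid s_t)}\Bigr\},
\qquad F(r)=\max_\pi J_r(\pi).
\]
The regret of $\pi$ is $\Reg_r(\pi)=F(r)-J_r(\pi)$. Note that $J_r(\pi)$ is affine in $r$ and $F$ is convex.

\paragraph{Expert and data.} The source has kernel $P_1$, discount $\gamma_1<1$, temperature $\tau_1>0$ and full-support reference $\pi_{1,\rm ref}$. Let $Q_r,V_r,\pi_r$ be its soft-optimal values and policy, and let
\[
u_r=\log(\pi_r/\pi_{1,\rm ref})=(Q_r-V_r)/\tau_1 .
\]
We observe $n$ independent demonstrations $(s_i,a_i)$, with $s_i$ drawn from a known distribution $\rho$ and $a_i\sim\pi_r(\cdot\mid s_i)$. We write $\mathbb P_r$ for the law of one demonstration.

\subsection{Modular and coupled procedures}

A \emph{coupled} procedure is any rule, possibly randomized, that maps the demonstrations and the target to a policy. The best such rule has regret
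\[
\Coup_n(\T)=\inf_{\widehat\pi}\sup_{r\in\R}\E_r\Reg_r(\widehat\pi).
\]
A \emph{modular} procedure maps the demonstrations, possibly at random, to a function $\widehat r:\mathcal S\times\mathcal A\to\mathbb R$ without seeing the target. A planner then optimizes $\widehat r$ exactly and may break ties in any way:
\[
\Mod_n(\widehat r,\T)=\sup_{r\in\R}\E_r\max\bigl\{\Reg_r(\pi):\pi\in\arg\max J_{\widehat r}\bigr\}.
\]
The estimate need not belong to $\R$, so shaping, rescaling and uncertainty penalties are all allowed. The two-stage method of \citet{hao2026} is modular in this sense when its first stage is specified without the target and its second stage is exact. So is Bayesian IRL with a target-independent prior, because the Bayes policy optimizes the posterior mean reward \citep{rama2007}.

The \emph{price of modularity} for a family of targets is the infimum of all $\Lambda$ for which a single $\widehat r$ satisfies
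\[
\Mod_n(\widehat r,\T)\le\Lambda\,\Coup_n(\T)\qquad\text{for every }\T\text{ in the family}.
\]

\subsection{Source geometry}

\begin{assumption}[Regular experts]
\label{ass}
For every $r\in\R$, we have $|u_r(s,a)|\le B$ whenever $\rho(s)>0$. Moreover, the normalized discounted state occupancy of $\pi_r$ in the source, started from $\rho$, is at most $\kappa\rho$.
\end{assumption}

This concerns only the source and is in force throughout. The letters $c,C$ denote positive constants that depend only on $(B,\kappa,\gamma_1)$ and may change from line to line. In the lower bounds they are universal. We write $|\cdot|$ for the Euclidean norm.

Let $\nu=\rho\otimes\pi_{1,\rm ref}$, with $L_2$ norm $\|\cdot\|_\nu$. The shaping functions $V(s)-\gamma_1(P_1V)(s,a)$ form a subspace $\mathcal N$ that contains the constants and does not affect the expert \citep{ng1999}. Project $\operatorname{span}(\R-\R)$ onto $\mathcal N^\perp$ in $L_2(\nu)$, and let $\phi=(\phi_1,\dots,\phi_k)$ be an orthonormal basis of the image, so $k\le p$. Define
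\[
\Phi h=\E_\nu[\phi h]/\tau_1,\qquad \|h\|_n=\sqrt n\,|\Phi h|,\qquad L=\max_{\nu(s,a)>0}|\phi(s,a)| .
\]

\begin{lemma}[Source information]
\label{lem:geom}
For $r,r'\in\R$, we have $\E_\nu[\phi u_r]=\Phi r$. Each of $\|u_r-u_{r'}\|_\nu^2$ and $\KL(\mathbb P_r\|\mathbb P_{r'})$ lies between $c|\Phi(r-r')|^2$ and $C|\Phi(r-r')|^2$.
\end{lemma}

Thus $\|\cdot\|_n$ measures reward differences in units of the noise in $n$ demonstrations. It vanishes on the directions that the source does not identify.

\section{Target-Independent Reward Estimators}
\label{sec:est}

Both of our estimators start from a pilot. Take a maximal subset of $\R$ whose points are more than $\sqrt p$ apart in $\|\cdot\|_n$, and let $\widetilde r$ maximize the likelihood over this finite set.

\begin{lemma}[Pilot error]
\label{lem:pilot}
For every $n\ge1$ and $r\in\R$, $\E_r\|\widetilde r-r\|_n^4\le Cp^2$.
\end{lemma}

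\paragraph{Centroid estimator.} Let $\widehat r^{\rm cen}$ be the centroid, taken within the affine hull, of
\begin{equation}
\label{eq:cen}
\mathcal C=\{h\in\R:\|h-\widetilde r\|_n\le\sqrt p\}.
\end{equation}
This keeps the estimate away from the boundary of $\R$. A policy that is optimal only at the boundary can have a very large regret elsewhere.

\paragraph{Undersmoothed estimator.} Suppose $\R=-\R$, and let $\|\cdot\|_\R$ be the norm on $\operatorname{span}\R$ with unit ball $\R$. Compute $\widetilde r$ from the first $\lfloor n/2\rfloor$ demonstrations. From the remaining $n'$ demonstrations, form
\begin{equation}
\label{eq:Y}
Y=\Phi\widetilde r+\frac1{n'}\sum_{i>\lfloor n/2\rfloor}\phi(s_i,a_i)\,e^{-u_{\widetilde r}(s_i,a_i)} .
\end{equation}
Given a comparison sample size $m\le n$, set $q=pm/n$ and
\begin{equation}
\label{eq:us}
\widehat r^{\rm us}\in\arg\min_{h\in\operatorname{span}\R}\Bigl\{\frac m2|Y-\Phi h|^2+q^{2/3}\|h\|_\R\Bigr\},
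\end{equation}
choosing the minimizer of least Euclidean norm. The penalty is weak enough that the estimate may leave $\R$ by a factor of order $q^{1/3}$.

\begin{lemma}[Gaussian approximation]
\label{lem:clt}
Suppose $n\ge4$ and $n\ge(Lp\log n)^2$. For each $r\in\R$, on an enlarged probability space,
\[
\sqrt n\,(Y-\Phi r)=\Sigma^{1/2}Z+e .
\]
Here $\Sigma\preceq CI$ is a function of the first half of the sample, $Z\sim N(0,I_k)$ is independent of that half, and $\E|e|^2\le C$.
\end{lemma}

\section{The Price of Modularity in Soft Control}
\label{sec:soft}

We first bound the price for the family of all targets.

\begin{theorem}[One reward for all targets]
\label{thm:softup}
For every $n\ge1$ and every target $\T$,
\[
\Mod_n(\widehat r^{\rm cen},\T)\le Cp\,\Coup_n(\T).
\]
\end{theorem}

The constant does not depend on the horizon, temperature, reference policy or dynamics of the target. The next construction shows that the factor $p$ cannot be reduced.

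\subsection{A tabular instance}

Fix $\alpha\in(0,1]$ and $0<\tau\le\gamma\le1/2$. The states are sites $1,\dots,p$, a start state $o$ and a terminal state $z$. The actions are $\pm1$. The class $\R$ consists of the rewards
\[
r_\theta(j,a)=a\theta_j,\qquad\theta\in[-1,1]^p,
\]
which vanish at $o$ and $z$. These are all the rewards on the sites that are bounded by one and obey the sum-to-zero anchor normalization.

In the source, every transition leads to a uniformly random site, $\rho$ is uniform on the sites, the reference is uniform, $\gamma_1=1/2$ and $\tau_1=1/\alpha$. Hence $\pi_r(a\mid j)\propto e^{\alpha a\theta_j}$. The reward is identified, and Assumption~\ref{ass} holds with $B=2$ and $\kappa=1$.

There is a target $\T_{\sigma,b}$ for each $\sigma\in\{\pm1\}^p$ and $b\in\{\pm1\}$, with discount $\gamma$ and temperature $\tau$. It starts at $o$, where action $+1$ leads to a uniformly random site. All other transitions lead to $z$. The reference policy gives action $+1$ log-odds $3\sigma_j/\tau$ at site $j$, log-odds $-b\gamma/(2\tau)$ at $o$, and log-odds $0$ at $z$. In words, site $j$ has a strong default action $\sigma_j$, and the agent must decide whether visiting a site is worthwhile.

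We call a procedure \emph{pessimistic} if it computes a nonempty compact set $\widehat{\mathcal C}\subset\operatorname{span}\R$ without seeing the target and then deploys a maximizer of $\min_{h\in\widehat{\mathcal C}}J_h(\pi)$.

\begin{theorem}[Separation in soft control]
\label{thm:softlow}
In the tabular instance, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item For all $n,\sigma,b$,
\[
\Coup_n(\T_{\sigma,b})\le C\frac{\gamma^2}{\tau}\Bigl(\frac1{n\alpha^2}+\alpha^4+e^{-1/\tau}\Bigr).
\]
The term $\alpha^4$ can be dropped if $\theta$ is restricted to $\{\pm1\}^p$.
\item If $n\alpha^2\le p/36$, every modular or pessimistic procedure has expected regret at least $\gamma/520$ for some $\T_{\sigma,b}$ and some $\theta\in\{\pm1\}^p$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Regret and sample complexity gaps]
\label{cor:soft}
\mbox{}
\begin{enumerate}[label=(\alph*),nosep]
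\item Let $p\ge8$ and $n\ge p^{3/2}$. With $\gamma=\tau=1/\log p$ and $\alpha^2=p/(36n)$, the price of modularity is at least $cp$. Hence its worst-case order is $\Theta(p)$.
\item Let $\epsilon\le1/8$, $\gamma=1/2$, $\tau=1/\log(1/\epsilon)$ and $\alpha=\epsilon^{1/4}$. For every $p$, coupled regret is at most $C\epsilon\log(1/\epsilon)$ once $n\ge\epsilon^{-3/2}$. Modular regret is at least $1/1040$ whenever $n\le p/(36\sqrt\epsilon)$.
\item Let $n\ge8$, $\alpha=1$, $\gamma=1/2$, $\tau=1/\log n$ and $p\ge36n$. On the finite class $\theta\in\{\pm1\}^p$, coupled regret is at most $C(\log n)/n$, while modular regret is at least $1/1040$.
\end{enumerate}
\end{corollary}

Each part follows by substitution in Theorem~\ref{thm:softlow}. The coupled procedure needs only the average $p^{-1}\sum_j\sigma_j\theta_j$, which it estimates by weighting the demonstrations with $\sigma$. A modular procedure would need large entries in $\widehat r$ to be unbiased for all these averages. But the planner responds to a large entry by abandoning the default action, and the estimated site value then stops tracking $\sigma_j$.

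\section{The Price of Modularity in Unregularized Control}
\label{sec:hard}

At $\tau_2=0$, the planner is unaffected by a positive rescaling of the reward. This lowers the price for symmetric classes, such as norm balls of linear rewards. We allow the two procedures different sample sizes.

\begin{theorem}[Cube-root upper bound]
\label{thm:hardup}
Let $\R=-\R$, $n\ge4$ and $n\ge(Lp\log n)^2$. Let $m\le n$ satisfy $q=pm/n\ge1$. For every target with $\tau_2=0$,
\[
\Mod_n(\widehat r^{\rm us},\T)\le Cq^{1/3}\,\Coup_m(\T).
\]
\end{theorem}

The exponent comes from the penalty weight $\lambda$ in \eqref{eq:us}. The proof shows that the estimate has size at most $C(1+q/\lambda)$ in $\|\cdot\|_\R$ and, up to a constant remainder, bias at most $\sqrt\lambda$ in $\|\cdot\|_m$. These balance at $\lambda=q^{2/3}$. No other estimator does better in the worst case.

\begin{theorem}[Cube-root lower bound]
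\label{thm:hardlow}
There is a universal $q_0$ with the following property. Let $n\ge p$, $m\le n$ and $q=pm/n\ge q_0$. Then there are a symmetric convex class of dimension at most $p$, a source with $B=\kappa=2$, $\gamma_1=1/2$ and $L\le4\sqrt p$, and a finite family $\mathfrak T$ of targets with $\tau_2=0$, such that
\[
\max_{\T\in\mathfrak T}\Coup_m(\T)\le Cq^{-1/3},
\qquad
\inf_{\widehat r}\max_{\T\in\mathfrak T}\Mod_n(\widehat r,\T)\ge\frac1{40}.
\]
The rewards are bounded by one, and the targets differ only in their transition kernels.
\end{theorem}

This instance meets the sample size condition of Theorem~\ref{thm:hardup} once $n\ge Cp^3\log^2p$. Taking $m=n$, the worst-case price is therefore $\Theta(p^{1/3})$. Taking $q$ constant, a modular procedure needs of order $pm$ demonstrations in the worst case to come within a constant factor of a coupled procedure with $m$, and that many suffice.

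\section{Related Work}

\paragraph{Reward transfer.}
Rewards are identified only up to shaping unless one adds a normalization or observes several environments \citep{ng1999,cao2021,rolland2022}. \citet{schlag2024} and \citet{villin2026} bound the regret of one learned reward across different dynamics, and \citet{schlag2026} prove fast rates for linear rewards. These results analyze particular modular procedures. The closest work is \citet{hao2026}, from which we take the model and the contrast between modular and coupled transfer. To our knowledge, no earlier result separates the two designs over all estimators or determines the order of the gap. \citet{lazzati2025} use centroids of feasible reward sets to generalize behavior. Our statistic \eqref{eq:Y} is a one-step correction in the spirit of \citet{vdl2025}.

\paragraph{Plug-in estimation.}
\citet{bickel2003} ask when one estimator can be rate optimal and also efficient for many functionals, and undersmoothing is a classical way to reduce plug-in bias \citep{goldstein1992}. The mechanism in Theorem~\ref{thm:softlow} descends from \citet{robins1997}, with the target in the role of their known propensity score. An additional difficulty here is that $\widehat r$ may be unbounded, so the restriction on it has to come from the planner. Two-point bounds over convex classes follow \citet{donoho1994} and, for regret, \citet{yata2021}. The pilot is a net estimator of the kind due to \citet{lecam1973} and \citet{birge1983}. Lemma~\ref{lem:code} uses the random covering idea of \citet{wyner1975}.

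\paragraph{Estimating before optimizing.}
Estimating first can be preferable to end-to-end learning in well-specified problems \citep{hu2022,elm2023}, and can fail when the objective depends on correlations that the prediction omits \citep{cameron2022}. Our model is well specified and the objective is affine in the estimated quantity. Omnipredictors \citep{gopalan2022} serve many losses with one predictor, but compete with a fixed hypothesis class, whereas we compete with each target's minimax regret. \citet{zhu2023} show that pessimism can succeed in preference learning where maximum likelihood fails. Theorem~\ref{thm:softlow} shows that pessimism with a target-independent set does not remove the price of modularity.

\section{Conclusion}

A single learned reward can lose information that matters for transfer. In the worst case the loss in regret is a factor of order $p$ for soft control, and of order $p^{1/3}$ for unregularized control over symmetric classes. Explicit estimators attain both orders. The advantage of coupling suggested by \citet{hao2026} is therefore real, and no improvement of the IRL stage can remove it. When demonstrations are scarce and the target is unknown in advance, it can pay to keep the demonstrations along with the reward.

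\appendix

\section{Proofs for Sections~\ref{sec:setup} and~\ref{sec:est}}

\subsection{Proof of Lemma~\ref{lem:geom}}

\begin{proof}
The Bellman equation gives $\tau_1u_r=r-(V_r-\gamma_1P_1V_r)$. Since $\phi\perp\mathcal N$, we obtain $\E_\nu[\phi u_r]=\Phi r$. Put $\delta=u_r-u_{r'}$ and $h=r-r'$. Bessel's inequality gives $|\Phi h|\le\|\delta\|_\nu$.

For the reverse bound, let $r_t=r'+th\in\R$ and $\pi_t=\pi_{r_t}$. Differentiating the soft Bellman equation shows that $\tau_1\partial_tu_{r_t}$ is the unregularized advantage function of the reward $h$ under $\pi_t$. Shaping does not change advantages. So we may replace $h$ by $h_0\in h+\mathcal N$ with $\|h_0\|_\nu=\tau_1|\Phi h|$. Let $G=\sum_{j\ge0}(\gamma_1P_1^{\pi_t})^jh_0$ be the action value of $h_0$ under $\pi_t$. Jensen's inequality and Assumption~\ref{ass} give
\[
\E_{\rho\otimes\pi_t}G^2\le\frac{\kappa}{(1-\gamma_1)^2}\E_{\rho\otimes\pi_t}h_0^2\le\frac{\kappa e^B}{(1-\gamma_1)^2}\|h_0\|_\nu^2 .
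\]
The advantage is $G$ minus its conditional mean, so its second moment is no larger. Changing measure back to $\nu$ costs a factor $e^B$. Hence $\|\partial_tu_{r_t}\|_\nu\le C|\Phi h|$, and integrating over $t$ gives $\|\delta\|_\nu\le C|\Phi h|$.

Finally, $\KL(\mathbb P_r\|\mathbb P_{r'})=\E_\nu[e^{u_r}(e^{-\delta}-1+\delta)]$ with $|u_r|\le B$ and $|\delta|\le2B$. This lies between $c\|\delta\|_\nu^2$ and $C\|\delta\|_\nu^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pilot}}

\begin{proof}
Choose a net point $r_0$ with $\|r_0-r\|_n\le\sqrt p$. Let $r'$ be a net point with $D=\|r'-r\|_n\ge t_0\sqrt p$, where $t_0$ is a large constant. By Lemma~\ref{lem:geom}, under $\mathbb P_r$ the variable $u_{r_0}-u_{r'}$ has mean at least $cD^2/n$ and second moment at most $CD^2/n$. It is bounded by $2B$. By Bernstein's inequality, $r'$ has likelihood at least that of $r_0$ with probability at most $e^{-cD^2}$.

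A volume comparison in $\mathbb R^k$ shows that at most $(2j+3)^p$ net points lie within distance $(j+1)\sqrt p$ of $r$. Enlarging $t_0$ if needed, for integers $t\ge t_0$ we get
\[
\Pr\bigl(\|\widetilde r-r\|_n\ge t\sqrt p\bigr)\le\sum_{j\ge t}(2j+3)^pe^{-cj^2p}\le Ce^{-c't^2}.
\]
Integrating this tail proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clt}}

We use Theorem~1.1 of \citet{zhai2018}. If $X_1,\dots,X_n$ are i.i.d.\ centered vectors in $\mathbb R^k$ with covariance $\Sigma$ and $|X_i|\le\beta$, then $n^{-1/2}\sum_iX_i$ is within $\mathcal W_2$ distance $5\sqrt k\,\beta(1+\log n)/\sqrt n$ of $N(0,\Sigma)$.

\begin{proof}
Condition on the first half and put $\delta=u_r-u_{\widetilde r}$. Each summand in \eqref{eq:Y} has norm at most $e^BL$ and second moment matrix at most $e^{3B}I$. Since $\E_\nu\phi=0$, its mean is
\[
\E_\nu[\phi e^\delta]=\Phi(r-\widetilde r)+e_0,\qquad e_0=\E_\nu[\phi(e^\delta-1-\delta)].
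\]
We have $|e_0|\le CL\|\delta\|_\nu^2$. Lemmas~\ref{lem:geom} and~\ref{lem:pilot} then give $n\E|e_0|^2\le CL^2p^2/n\le C$. By Zhai's theorem, $\sqrt n$ times the centered average can be coupled with a Gaussian of covariance $\Sigma\preceq CI$, with mean squared error at most $CpL^2(\log n)^2/n\le C$. Let $e$ be the sum of this error and $\sqrt n\,e_0$.
\end{proof}

\section{Proofs for Section~\ref{sec:soft}}

\subsection{A shared two-point bound}

\begin{lemma}
\label{lem:two}
There is a constant $c_0>0$ such that, for every target, every $m\ge1$ and all $r_0,r_1\in\R$ with $\|r_0-r_1\|_m\le c_0$,
\[
F(r_0)+F(r_1)-2F\bigl(\tfrac{r_0+r_1}2\bigr)\le4\Coup_m(\T).
\]
\end{lemma}

\begin{proof}
Call the left side $\Delta$. Since $J_r(\pi)$ is affine in $r$, every policy has $\Reg_{r_0}(\pi)+\Reg_{r_1}(\pi)\ge\Delta$. For small $c_0$, Lemma~\ref{lem:geom} and Pinsker's inequality put $\mathbb P_{r_0}^m$ and $\mathbb P_{r_1}^m$ within total variation $1/2$. Integrating against the minimum of these two laws shows that the two expected regrets of any rule sum to at least $\Delta/2$.
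\end{proof}

\subsection{Proof of Theorem~\ref{thm:softup}}

We use the Minkowski--Radon inequality \citep{bf1934}: a compact convex set $\mathcal C$ of dimension at most $p$ with centroid $g$ satisfies $g-\mathcal C\subset p(\mathcal C-g)$.

\begin{proof}
Fix $r\in\R$ and a realization of the data. Write $\widehat r=\widehat r^{\rm cen}$ and $R=\Coup_n(\T)$, and let $t=\max\{1,\|r-\widetilde r\|_n/\sqrt p\}$.

\emph{The segment from $r$ to $\widehat r$ extends inside $\R$.} The point $h=\widetilde r+(r-\widetilde r)/t$ belongs to the set $\mathcal C$ in \eqref{eq:cen}. Therefore
\[
\widehat r-r=t(\widehat r-h)+(t-1)(\widetilde r-\widehat r)\in(tp+t-1)(\mathcal C-\widehat r).
\]
With $\eta=1/(2pt)$, it follows that $r_x:=\widehat r+x(r-\widehat r)\in\R$ for all $x\in[-\eta,1]$. Also $D:=\|r-\widehat r\|_n\le2t\sqrt p$.

\emph{Regret along the segment.} Let $\widehat\pi$ be any optimal policy for $\widehat r$, and put $f(x)=\Reg_{r_x}(\widehat\pi)$. This function is convex and nonnegative, $f(0)=0$, and it differs from $F(r_x)$ by an affine function of $x$. Set $N=\max\{1,\lceil2D/c_0\rceil\}$ and $\delta=1/N$.

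Lemma~\ref{lem:two} applies to each subinterval of $[-\eta,1]$ of length at most $2\delta$. On such an interval, the chord of $f$ exceeds $f$ by at most $2R$ at the midpoint. The excess is concave and nonnegative, so it is at most $4R$ everywhere on the interval.

Apply this to $[-\eta',\delta]$ with $\eta'=\min\{\eta,\delta\}$. At $0$ the chord is at least $\eta'f(\delta)/(2\delta)$, so $f(\delta)\le8R\delta/\eta'$. The second differences of $f$ on the grid $0,\delta,\dots,1$ are at most $4R$. Summing them gives
\[
\Reg_r(\widehat\pi)=f(1)\le Nf(\delta)+2RN^2\le8R(\eta^{-1}+N)+2RN^2\le CRpt^2 .
\]
Lemma~\ref{lem:pilot} gives $\E t^2\le C$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:softlow}}

We begin with a bound used in both lower-bound constructions.

\begin{lemma}
\label{lem:post}
Let $\theta$ be uniform on a cube $\{\pm1\}^M$. Suppose each of $n$ independent demonstrations falls at site $j$ with probability $\rho(j)$ and then shows a sign $a$ with probability proportional to $e^{\alpha a\theta_j}$. Suppose demonstrations elsewhere carry no information about $\theta$. Given the data $X$, the coordinates of $\theta$ are independent, and their means $\bar\theta_j$ satisfy $\E\bar\theta_j^2\le n\rho(j)\alpha^2$.
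\end{lemma}

\begin{proof}
The likelihood factorizes over sites. By Pinsker's inequality, $\E\bar\theta_j^2\le2I(\theta_j;X)\le2I(\theta_j;X\mid\theta_{-j})$. Comparing with the law in which $\theta_j=0$ bounds the last information by $n\rho(j)(\alpha\tanh\alpha-\log\cosh\alpha)\le n\rho(j)\alpha^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:softlow}]
Substituting the soft Bellman equation into $J_r$ and telescoping gives
\begin{equation}
\label{eq:pdl}
\Reg_r(\pi)=\tau\,\E_\pi\sum_{t\ge0}\gamma^t\,\KL\bigl(\pi(\cdot\mid s_t)\,\|\,\pi^\star(\cdot\mid s_t)\bigr),
\end{equation}
where $\pi^\star$ is optimal in the target. Put $\beta=\gamma/\tau\ge1$. The optimal target value of site $j$ is
\[
v_j=\sigma_j\theta_j+\tau\log\bigl(1+e^{-(3+2\sigma_j\theta_j)/\tau}\bigr)-\tau\log\bigl(1+e^{-3/\tau}\bigr).
\]
Hence $|v_j-\sigma_j\theta_j|\le\tau e^{-1/\tau}\le1/4$. With $\bar v=p^{-1}\sum_jv_j$, the optimal log-odds of action $+1$ at $o$ are $\beta(\bar v-b/2)$.

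\emph{Part (i).} Play $\sigma_j$ at site $j$ and play uniformly at $z$. At $o$, use log-odds $\beta(\widehat v-b/2)$, where
\[
\widehat v=\frac1{n\tanh\alpha}\sum_{i=1}^n\sigma_{s_i}a_i .
\]
This has variance at most $2/(n\alpha^2)$. Its bias for $p^{-1}\sum_j\sigma_j\theta_j$ is at most
\[
\max_j\Bigl|\frac{\tanh(\alpha\theta_j)}{\tanh\alpha}-\theta_j\Bigr|\le\alpha^2,
\]
and is zero when $\theta\in\{\pm1\}^p$. Two Bernoulli laws whose log-odds differ by $x$ have divergence at most $x^2/8$. The divergence at a site is $\log(1+e^{-(3+2\sigma_j\theta_j)/\tau})\le e^{-1/\tau}$. By \eqref{eq:pdl}, the expected regret is at most
\[
\frac{\tau\beta^2}8\E(\widehat v-\bar v)^2+\gamma\tau e^{-1/\tau},
\]
which gives (i).

\emph{Part (ii): the planner varies slowly with the target.} Let $X$ contain the data and any internal randomness. We claim that the deployed log-odds at $o$ equal $\beta(W(X,\sigma)-b/2)$ for a function $W$ with
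\begin{equation}
\label{eq:lip}
|W(X,\sigma)-W(X,\sigma')|\le3\,d_H(\sigma,\sigma')/p,
\end{equation}
where $d_H$ is Hamming distance. Flipping $\sigma_j$ changes each $\tau\log\pi_{2,\rm ref}(a\mid j)$ by $3$ in absolute value. So, for every reward and every policy, it changes the regularized payoff at site $j$ by at most $3$.

For a modular procedure, $W$ is the average optimal site payoff under $\widehat r$, plus a term that depends only on $\widehat r$ at $o$ and $z$. This proves \eqref{eq:lip}.

For a pessimistic procedure, all rewards in $\widehat{\mathcal C}$ vanish at $o$ and $z$, so uniform play at $z$ is optimal. If $x$ is the probability of action $+1$ at $o$, the objective optimized over the site policies is $\gamma xW$ minus the KL penalty at $o$. Here $W$ is the maximum over site policies of the minimum over $\widehat{\mathcal C}$ of the average site payoff. Optimizing over $x$ gives the stated log-odds. Maxima and minima preserve the bound \eqref{eq:lip}.

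\emph{Part (ii): two experiments.} For each $b=\pm1$, draw $\theta$ uniformly from $\{\pm1\}^p$ and use the target $\T_{\sigma^b,b}$ with $\sigma^b=b\theta$. In experiment $b$, the optimal log-odds at $o$ have sign $b$ and magnitude at least $\beta/4$. Suppose the deployed log-odds are zero or have the opposite sign. Then \eqref{eq:pdl} shows that the regret is at least
\[
\tau\log\cosh(\beta/8)\ge\tau\beta\log\cosh(1/8)\ge\gamma/130 .
\]

The law of $X$ is the same in both experiments. Given $X$, the coordinates of $\sigma^b$ are independent with means $b\bar\theta_j$. We can therefore couple the experiments, with the same $X$, so that $\sigma_j^+\ne\sigma_j^-$ with conditional probability $|\bar\theta_j|$. Lemma~\ref{lem:post} gives
\[
\E\,d_H(\sigma^+,\sigma^-)\le p\alpha\sqrt{n/p}\le p/6 .
\]
With probability at least $1/2$, the distance is at most $p/3$. On that event, \eqref{eq:lip} gives
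\[
W(X,\sigma^+)-\tfrac12\le W(X,\sigma^-)+\tfrac12 .
\]
So the left side is nonpositive or the right side is nonnegative, and one of the two experiments has regret at least $\gamma/130$. The two expected regrets sum to at least $\gamma/260$. Hence some target and some $\theta$ give expected regret at least $\gamma/520$.
\end{proof}

\section{Proofs for Section~\ref{sec:hard}}

\subsection{Proof of Theorem~\ref{thm:hardup}}

Fix a target with $\tau_2=0$ and put $R=\Coup_m(\T)$. Then $J_h(\pi)=\ip h{d_\pi}$, where $d_\pi$ is the unnormalized discounted occupancy. Define the seminorm
\[
\omega(h)=F(h)+F(-h)=\max_{\pi,\pi'}\ip h{d_\pi-d_{\pi'}} .
\]
For nonzero $h\in\operatorname{span}\R$, apply Lemma~\ref{lem:two} to $\pm h/t$ with $t=\|h\|_\R+2\|h\|_m/c_0$. This gives
\begin{equation}
\label{eq:width}
\omega(h)\le CR\,(\|h\|_\R+\|h\|_m).
\end{equation}
For a random reward that spreads over many directions, we need a better bound. Write $U=\sqrt m\,\Phi$.

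\begin{lemma}
\label{lem:sg}
Let $\xi$ be a random element of $\R$ with mean zero. Suppose $\E e^{\ip v{U\xi}}\le e^{s^2|v|^2/2}$ for all $v\in\mathbb R^k$. Then $\E F(\xi)\le CR(1+s^2\sqrt p)$.
\end{lemma}

\begin{proof}
Use the law of $\xi$ as a prior, draw $m$ demonstrations $X$, and let $\bar\xi=\E[\xi\mid X]\in\R$. The Bayes regret is $\E F(\xi)-\E F(\bar\xi)$, and it is at most $R$. Since $\E\bar\xi=0$, for any fixed $\pi$ we have
\[
\E F(\bar\xi)=\E[F(\bar\xi)-\ip{\bar\xi}{d_\pi}]\le\E\,\omega(\bar\xi)\le CR(1+\E|U\bar\xi|).
\]
The Donsker--Varadhan inequality gives $\ip v{U\bar\xi}\le\KL(\text{posterior}\,\|\,\text{prior})+s^2|v|^2/2$ for all $v$. Optimizing over $v$ and averaging yields $\E|U\bar\xi|^2\le2s^2I(\xi;X)$. By Lemma~\ref{lem:geom},
\[
I(\xi;X)\le m\,\E\,\KL(\mathbb P_\xi\|\mathbb P_0)\le C\,\E|U\xi|^2\le Cs^2p .
\]
Hence $\E|U\bar\xi|\le Cs^2\sqrt p$, which proves the lemma.
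\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardup}]
Fix $r\in\R$. Put $\Lambda=q^{1/3}$, $\lambda=q^{2/3}$, $\theta=Ur$ and $K=U\R$. The set $K$ is a symmetric convex body in $\mathbb R^k$, with polar $K^\circ$. For $y\in\mathbb R^k$, let $h(y)$ be the selected minimizer of $\frac12|y-Uh|^2+\lambda\|h\|_\R$. Thus $\widehat r^{\rm us}=h(\sqrt m\,Y)$. Comparing the objective with its value at $r$ gives
\begin{equation}
\label{eq:size}
\|h(y)\|_\R\le1+|y-\theta|^2/(2\lambda).
\end{equation}

The map $y\mapsto Uh(y)$ is the proximal map of $\lambda\|\cdot\|_K$, so it is $1$-Lipschitz. Moreau's identity gives $Uh(y)=y-\Pi(y)$, where $\Pi$ is Euclidean projection onto $\lambda K^\circ$. The projection is odd and satisfies
\begin{equation}
\label{eq:firm}
|\Pi(y)-\Pi(y')|^2\le\ip{\Pi(y)-\Pi(y')}{y-y'} .
\end{equation}
See \citet{bc2017} for these standard facts.

\emph{Replacing the noise.} Take $\Sigma$ and $Z$ from Lemma~\ref{lem:clt}. Let $Z'$ be the projection of $Z$ onto the ball of radius $\sqrt p$, so that $\E|Z-Z'|^2\le\operatorname{Var}|Z|\le1$. Put $\zeta=\sqrt{m/n}\,\Sigma^{1/2}Z'$. Then
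\[
|\zeta|^2\le Cq,\qquad\E|\sqrt m\,Y-\theta-\zeta|^2\le C .
\]
Let $\E'$ denote expectation given the first half of the sample. Under $\E'$, the vector $\zeta$ is symmetric and is a $C\sqrt{m/n}$-Lipschitz function of $Z$. Define $r^\circ=h(\theta+\zeta)$ and $\bar r=\E'r^\circ$. By \eqref{eq:size}, each of $\|r^\circ\|_\R$, $\|\bar r\|_\R$ and $\E\|\widehat r^{\rm us}\|_\R$ is at most $C\Lambda$.

\emph{Regret decomposition.} Let $d^\star$ be an optimal occupancy for $r$, and put $H(g)=F(g)-\ip g{d^\star}$. The function $H$ is subadditive and at most $\omega$. Any optimal occupancy $\widehat d$ for $\widehat r^{\rm us}$ has regret
\[
\ip r{d^\star-\widehat d}\le\ip{\widehat r^{\rm us}-r}{\widehat d-d^\star}
\le\omega(\widehat r^{\rm us}-r^\circ)+\omega(\bar r-r)+H(r^\circ-\bar r).
\]
We show that each of the three terms has expectation at most $C\Lambda R$.

\emph{Approximation term.} The Lipschitz property gives $\E\|\widehat r^{\rm us}-r^\circ\|_m\le C$. Now apply \eqref{eq:width}.

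\emph{Bias term.} By symmetry, $\E'\zeta=\E'\Pi(\zeta)=0$. Therefore $U(r-\bar r)$ equals
\[
g:=\E'\Pi(\theta+\zeta)=\E'[\Pi(\theta+\zeta)-\Pi(\zeta)] .
\]
Jensen's inequality and \eqref{eq:firm} give $|g|^2\le\ip g\theta$. Since $g\in\lambda K^\circ$ and $\theta\in K$, this is at most $\lambda$. Hence $\|\bar r-r\|_m\le\Lambda$, and \eqref{eq:width} applies again.

\emph{Fluctuation term.} For a suitable constant $C$, the variable $\xi=(r^\circ-\bar r)/(C\Lambda)$ lies in $\R$ and has $\E'\xi=0$. By Gaussian concentration for Lipschitz functions, it satisfies the hypothesis of Lemma~\ref{lem:sg} under $\E'$ with $s\le C\sqrt{m/n}/\Lambda$. Since $q\le p$,
\[
s^2\sqrt p\le Cq^{1/3}/\sqrt p\le C .
\]
Consequently $\E'H(r^\circ-\bar r)=C\Lambda\,\E'F(\xi)\le C\Lambda R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hardlow}}

Put
\[
M=p-1,\qquad h=Mq^{-1/3},\qquad\alpha^2=h/n,\qquad N=\lceil e^{6h}\rceil .
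\]
We take $q_0$ large. Since $q_0\le q\le p$, the number $M$ is then large and $h\ge M^{2/3}/2\ge\sqrt M$. Since $n\ge p$, we also have $\alpha^2\le q^{-1/3}$ and $m\alpha^2\ge q^{2/3}/2$.

\paragraph{The source.} The states are sites $j=0,\dots,M$, outcomes $(j,\pm)$, a start state $o$ and a terminal state $z$. The reward $r_\theta$ equals $\pm\theta_j$ at outcome $(j,\pm)$, for every action, and is zero elsewhere. The action set is $\mathbb Z_A$ for an even $A$ chosen below, and action $a$ has sign $(-1)^a$.

Let $\lambda_0=1/2$ and $\lambda_j=1/(2M)$ for $j\ge1$. An action at site $j$ leads to the outcome $(j,\pm)$ with its sign. Every outcome leads to a site drawn from $\lambda$. The states $o$ and $z$ are absorbing. Set $\rho(j)=\lambda_j/2$ and $\rho(j,\pm)=\lambda_j/4$. The reference is uniform, $\gamma_1=1/2$ and $\tau_1=1/(2\alpha)$.

At site $j$, the expert picks sign $\pm$ with probability proportional to $e^{\pm\alpha\theta_j}$, and otherwise acts uniformly. For $\|\theta\|_\infty\le1$ this gives $B=2$. At every time, the state distribution started from $\rho$ is at most $2\rho$, so $\kappa=2$. Rewards and shaping functions depend on the action only through its sign. Each state--sign pair in the support of $\nu$ has mass at least $1/(16M)$, so Bessel's inequality gives $L\le4\sqrt M$.

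Let $X$ record the states and signs of the $n$ demonstrations. Its law does not depend on $A$. The rest of the data and any internal randomness do not change the posteriors below, and we may condition on them as well.

\paragraph{The reward class.} We choose many sign vectors such that, given the data, none of them correlates well with the true one.

\begin{lemma}
\label{lem:code}
There are a universal $C_1$ and vectors $c_1,\dots,c_N\in\{\pm1\}^M$ with the following property. Let $I$ be uniform on $\{1,\dots,N\}$, and generate $X$ with $\theta_0=1/2$ and $(\theta_1,\dots,\theta_M)=c_I$. Then, with probability at least $0.8$,
\begin{equation}
\label{eq:code}
\max_{l\le N}\E[\ip{c_I}{c_l}^2\mid X]\le C_1^2h^2/2 .
\end{equation}
\end{lemma}

\begin{proof}
Draw the $c_l$ independently and uniformly. Then $c_I$ is uniform on the cube. Let $\bar\theta=\E[c_I\mid X]$, where we do not yet condition on the vectors. Lemma~\ref{lem:post} gives $\E|\bar\theta|^2\le h/4$, so $|\bar\theta|^2\le5h$ with probability at least $0.95$. Condition on $I$ and on such an $X$.

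The vectors $c_l$ with $l\ne I$ are still independent and uniform. The vector $c_I$ has density $\ell(c)=\prod_j(1+\bar\theta_jc(j))$ relative to the uniform law. Under the uniform law,
\[
\E\ell^2\le e^{5h},\qquad\Psi:=\E[\ell(c)cc^\top]=\bar\theta\bar\theta^\top+\operatorname{diag}(1-\bar\theta_j^2).
\]
Put $S=N^{-1}\sum_l\ell(c_l)c_lc_l^\top$. We have $\|cc^\top\|_F=M$. Bounding the terms $l\ne I$ by their variance and the term $l=I$ by its mean gives
\[
\E\|S-\Psi\|_F\le M\Bigl(\frac{e^{5h/2}}{\sqrt N}+\frac{2e^{5h}}N\Bigr)\le3Me^{-h/2}.
\]
For large $M$, it follows that $\|S-\Psi\|_F\le1/2$ with probability at least $0.95$. A diagonal entry then shows that $N^{-1}\sum_l\ell(c_l)\ge1/2$.

Given $X$ and all the vectors, the posterior of $I$ is proportional to $\ell(c_l)$. On the event above, the posterior second moment matrix of $c_I$ is therefore at most $2S$. Since $2S\preceq2\bar\theta\bar\theta^\top+3\,\mathrm{Id}$, the conditional expectation in \eqref{eq:code} is at most $2\ip{\bar\theta}{c_l}^2+3M$.

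By Hoeffding's inequality, with probability at least $0.95$,
\[
\max_{l\ne I}\ip{\bar\theta}{c_l}^2\le2|\bar\theta|^2\log(40N)\le Ch^2 .
\]
Also $\E\ip{\bar\theta}{c_I}^2\le|\bar\theta|^4+|\bar\theta|^2\le Ch^2$, so Markov's inequality bounds this term by $Ch^2$ with probability at least $0.95$. Since $M\le h^2$, \eqref{eq:code} holds with probability at least $0.8$ over the vectors, $I$ and $X$. Some fixed choice of the vectors does at least as well.
\end{proof}

Fix these vectors. Let $\R$ consist of all $r_\theta$ with $|\theta_0|\le1$ and $(\theta_1,\dots,\theta_M)\in\operatorname{conv}\{\pm c_l\}$. Put $\varepsilon=C_1h/M=C_1q^{-1/3}$, which is at most $1/4$ for large $q_0$. Define the polytope
\[
\mathcal Y=\Bigl\{y\in[-1,1]^M:\max_l|\ip y{c_l}|\le\varepsilon M\Bigr\}.
\]
Choose an even $A$ and a list $y_1,\dots,y_{A-1}$ of all its vertices, with repetitions allowed.

\paragraph{The targets.} Every target starts at $o$ and has $\gamma_2=1/2$ and $\tau_2=0$. All other states lead to $z$. An action at $o$ is \emph{safe} if it leads to the outcome $(0,+)$, whose reward is $\theta_0$. For $y\in[-1,1]^M$, the \emph{lottery} $y$ leads to $(j,\pm)$ with probability $(1\pm y_j)/(2M)$ for $j\ge1$. Its mean reward is $M^{-1}\sum_{j\ge1}y_j\theta_j$. For $a\in\mathbb Z_A$ and $l\le N$, the family $\mathfrak T$ contains two kinds of target.
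\begin{itemize}[leftmargin=*,itemsep=2pt]
\item In $\mathsf G_{l,a}$, action $a$ gives the lottery $c_l$ and all other actions are safe.
\item In $\mathsf H_a$, action $a$ is safe and action $a+i$ gives the lottery $y_i$, for $1\le i<A$.
\end{itemize}

\paragraph{Coupled regret.} From $m$ demonstrations, form
\[
\widehat\theta_j=\frac1{m\rho(j)\tanh\alpha}\sum_{i:s_i=j}(-1)^{a_i}.
\]
Both $\widehat\theta_0$ and $M^{-1}\sum_{j\ge1}c_l(j)\widehat\theta_j$ have bias at most $\alpha^2$ and variance at most $8/(m\alpha^2)$. Their mean absolute errors are therefore at most $Cq^{-1/3}$.

In $\mathsf G_{l,a}$, choose the option with the larger estimate. The regret is at most the sum of the two errors. In $\mathsf H_a$, every lottery has mean reward in $[-\varepsilon,\varepsilon]$ for every reward in $\R$. Choose the safe action if $\widehat\theta_0>0$, and any lottery otherwise. The regret is at most $\varepsilon+|\widehat\theta_0-\theta_0|$. Hence $\Coup_m(\T)\le Cq^{-1/3}$ on $\mathfrak T$.

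\paragraph{Modular regret.} Draw the reward as in Lemma~\ref{lem:code}, and let $\widehat r$ be any estimate. The optimal values $v_{j,\pm}$ of the outcomes under $\widehat r$ are the same in all targets. Put $w_j=(v_{j,+}-v_{j,-})/2$. The estimated value of the lottery $y$ is $\ip yw/M$ plus a term that does not depend on $y$. Choose $i^\star$ to maximize $\ip{y_i}w$, and define the event
\[
\mathcal E=\{\ip{c_I}w\le\ip{y_{i^\star}}w\}.
\]

We claim that $\Pr(\mathcal E\mid X)\ge1/2$ whenever \eqref{eq:code} holds. Otherwise, let $y=\E[c_I\mid X,\mathcal E^c]\in[-1,1]^M$. By the Cauchy--Schwarz inequality and \eqref{eq:code}, $|\ip y{c_l}|\le C_1h=\varepsilon M$ for every $l$. Thus $y\in\mathcal Y$. But $\ip yw>\ip{y_{i^\star}}w$, which contradicts the choice of $i^\star$. It follows that $\Pr(\mathcal E)\ge0.4$.

Let $\mathcal W$ be the set of actions $a$ that are the unique optimal action at $o$ under $\widehat r$ in $\mathsf G_{I,a}$. The true mean reward is $1$ for the lottery $c_I$ and $1/2$ for the safe outcome. So for $a\notin\mathcal W$, some policy that is optimal for $\widehat r$ has regret $1/4$ in $\mathsf G_{I,a}$.

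Now suppose that $\mathcal E$ holds and $a\in\mathcal W$, and put $a'=a-i^\star\ne a$. Under $\widehat r$, action $a$ strictly beats the safe action $a'$ in $\mathsf G_{I,a}$. In $\mathsf H_{a'}$, action $a'$ is still safe, and action $a$ gives the lottery $y_{i^\star}$, whose estimated value is at least that of $c_I$. So the planner avoids the only safe action in $\mathsf H_{a'}$. Its regret there is at least $\frac12(\frac12-\varepsilon)\ge\frac18$.

The map $a\mapsto a-i^\star$ is a bijection. On $\mathcal E$, the regret averaged over the targets $\mathsf G_{I,a}$, plus the regret averaged over the targets $\mathsf H_a$, is therefore at least
\[
\frac14\Bigl(1-\frac{|\mathcal W|}A\Bigr)+\frac18\,\frac{|\mathcal W|}A\ge\frac18 .
\]
The expectation of this sum is at least $1/20$. Hence some target in $\mathfrak T$ and some reward in $\R$ give expected regret at least $1/40$. \qed

\section{Limitations and Future Work}

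We treat the dynamics as known, whereas \citet{hao2026} also estimate them. Our coupled benchmark is the best target-aware rule, and we do not claim that their saddle-point estimator attains it. The upper bounds have constants that are exponential in $B$, Theorem~\ref{thm:hardup} needs a polynomial sample size, and we have not addressed the cost of computing the pilot or the centroid.

The two prices are worst cases over reward classes and targets, and a particular application may pay much less. The soft-control lower bound uses strongly concentrated reference policies, and the unregularized one uses a very large action set. It remains to determine the price for restricted target families, such as small perturbations of the source dynamics, and to measure the gap empirically.

\end{document}
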